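# The Training Budget of Best-of-N Scale Selection: A 3/2 Exponent and a Fourth-Root Law in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware prompt optimization (IAPO) learns a prompt and a number of samples for each user context. Choosing the number of samples by estimating every candidate's utility to accuracy $\varepsilon$ takes order $N/\varepsilon^2$ training completions, where $N$ is the largest scale. We determine how far this budget can be reduced under Best-of-N sampling, assuming bounded rewards, a known cost per completion, and a utility that equals the selection score. For one prompt, the minimax budget for average contextual regret $\varepsilon$ is $\Theta(N\varepsilon^{-3/2}+\varepsilon^{-2})$. If every context must be served and there are $K$ objectives, the budget is $N\min\{K^{1/4}\varepsilon^{-3/2},\varepsilon^{-2}\}+\varepsilon^{-2}$ up to logarithmic factors. One parameter-free, single-batch algorithm attains both rates, and the lower bounds hold for all adaptive learners. We also give the budget for several prompts, up to logarithmic factors. Finally, we show that the PSST algorithm can lose a factor of order $N$ at high accuracy, and that Majority Voting still requires order $N/\varepsilon^2$ completions.

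## Introduction

Drawing several completions and returning the best one is a common way to align a black-box language model. The right number of completions depends on the prompt, on the user's weights over objectives, and on the price of computation. Mahmud et al. (2025) formalized this joint choice as IAPO and proposed an elimination algorithm, PSST, that treats each pair of a prompt and a scale as a bandit arm. For one prompt, their guarantee asks for about $N/\Delta^2$ completions, where $\Delta$ is the smallest gap between arms.

An inverse-square budget looks unavoidable. Comparing two prompts to accuracy $\varepsilon$ does require order $N/\varepsilon^2$ completions, and so does estimating the utility at scale $N$. However, two scales of the same prompt are related. We show that if two non-adjacent scales are both nearly optimal, the extra completions of the larger one rarely help. The difference between their rewards then has small variance. This holds on every instance, however much the queries differ from one another.

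We use this fact to design CAST (Coarse-to-Adjacent Scale Tuning), and we prove matching lower bounds.

- **Average return.** For one prompt, the minimax budget is $\Theta(N\varepsilon^{-3/2}+\varepsilon^{-2})$, for any number of objectives (Theorem 2).
- **Every context.** Serving all contexts at once multiplies the first term by $K^{1/4}$, up to logarithms, until it reaches $N/\varepsilon^2$ at $K\approx\varepsilon^{-2}$. In a range of parameters we also determine the logarithmic factor exactly (Theorem 3).
- **Several prompts.** Suppose the best prompt in each context leads by $\Gamma\ge\varepsilon$, and $K$ is at least a constant times the logarithm of the number of prompts. Then, up to logarithms, each prompt costs $N/\Gamma^2$ plus the one-prompt budget. Without such a lead, each costs $N/\varepsilon^2$ (Theorem 4).

We then show that PSST does not attain these rates, and that no algorithm attains them under Majority Voting.

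## Related Work

Shi et al. (2024) treated prompt selection as fixed-budget best-arm identification, building on Sequential Halving (Karnin et al. 2013). Mahmud et al. (2025) added scales and contexts. Their theorem concerns exact identification in terms of gaps, and they prove no lower bound. We study $\varepsilon$-optimal policies with no assumption on the gaps between scales, and we compare with PSST directly in Proposition 2.

The closest statistical work is by Sarkar and Baichoo (2026). They show that certifying a whole scaling curve on fresh questions costs $\Theta(N/\varepsilon^2)$ completions, and that a certified curve yields a $2\varepsilon$-optimal scale at any price. They also give finer rates for a fixed list of questions. Their model allows the selection score to differ from correctness. In the IAPO model the two coincide, and we show that choosing the scale is then polynomially cheaper than estimating the curve. Schweisthal et al. (2026) give consistent scale-selection rules from logged data. Zhang, Wen, and Chen (2026) study extrapolating pass@$N$ from shorter runs.

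Maximizing an expected maximum minus a linear cost is the search problem of Stigler (1961). Fast rates from a relation between variance and regret are classical (Kim and Pollard 1990; Mammen and Tsybakov 1999). An exponent $3/2$ also arises in learning a monopoly price under a monotone hazard rate (Huang, Mansour, and Roughgarden 2018). In our problem the variance relation needs no distributional assumption, and a truncated form of it produces the fourth root.

Our chaining argument uses Maurey's sampling method in the manner of Schapire et al. (1998). Our use of several sampling depths follows multilevel Monte Carlo (Giles 2015), which Sarkar and Baichoo also apply to scaling curves. The random sign construction in Appendix B is adapted from compressed sensing (Foucart and Rauhut 2013).

## Inference-Aware Scale Selection

This section fixes the model, explains the rates on an example, and states the inequality behind them.

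### Problem Formulation

Queries are drawn from an unknown distribution. Given a query and a prompt $p\in\mathcal P$, completions have i.i.d. reward vectors $o_1,o_2,\ldots\in[0,1]^K$. An *instance* specifies these distributions.

A *context* $c=(w,\lambda)$ consists of a probability vector $w\in\mathbb R^K$ and a price $\lambda\ge0$. Each completion of $p$ has a known cost $\kappa_p$, as in the environments of Mahmud et al. The Best-of-N utility at scale $n\in[N]$, where $N\ge2$, is
$$
Q(c,p,n)=V_{p,w}(n)-\lambda\kappa_pn,\qquad V_{p,w}(n)=\mathbb E\max_{i\le n}\langle w,o_i\rangle .
$$
The *regret* of $(p,n)$ in context $c$ is $\max_{p',n'}Q(c,p',n')-Q(c,p,n)$. When there is one prompt, we drop $p$ and set $\kappa_p=1$.

**Learners.** A learner knows the finite context set $\mathcal C$ and may request $T$ completions. For each request it adaptively chooses a prompt and either a fresh query or an earlier one, and it observes the reward vector. It then returns a prompt and a scale for every context.

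**Minimax budgets.** Both budgets below are worst-case over context sets and instances.

- $T_{\rm avg}(\varepsilon)$ is the least budget that achieves expected regret at most $\varepsilon$, averaged over any given distribution on $\mathcal C$. This is the Average Contextual Return criterion of Mahmud et al.
- $T_{\rm all}(\varepsilon)$ is the least budget that achieves regret at most $\varepsilon$ in all contexts simultaneously, with probability at least $9/10$.

Throughout, $\varepsilon$ is below a sufficiently small absolute constant. The symbols $c_0,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde\Theta$ hides powers of $\log(|\mathcal P|NK/\varepsilon)$.

### Motivating Example

The following calculation is informal; Appendix B makes it precise.

Suppose a completion earns a bonus $s$ with probability about $u/N$, where $u$ is small, and the price is $su/N$. A relative change of order $u$ in this probability moves the best scale from $1$ to $N$. Choosing wrongly loses about $\varepsilon=su^2$. Detecting the change takes about $u^{-2}$ bonuses, and hence $N/u^3$ completions. With $s=1$, this is $N\varepsilon^{-3/2}$.

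With $K$ objectives, one can hide about $e^K$ such problems in different weight vectors, but only with bonus $s\approx K^{-1/2}$. Solving all of them takes
$$
K\cdot N/u^3=KN(s/\varepsilon)^{3/2}=NK^{1/4}\varepsilon^{-3/2}
$$
completions.

### Flat Utility Implies Small Gains

The next inequality is the reason that no instance is much harder than this example. Fix one prompt and one context. Let $M_n=\max_{i\le n}\langle w,o_i\rangle$, and let $\Delta(n)$ be the regret of scale $n$.

**Proposition 1 (Truncated Gain Inequality).** *For all scales $a,b\in[N]$ with $b\ge a+2$, and all $\gamma\in(0,1]$,*
$$
\mathbb E\min\{M_b-M_a,\gamma\}\le3\sqrt{\gamma\,\max\{\Delta(a),\Delta(b)\}} .
$$

The case $\gamma=1$ gives the exponent $3/2$, and the case $\gamma\approx K^{-1/2}$ gives the fourth root. Adjacent scales are excluded because they can tie while their rewards differ substantially. They account for the separate term $\varepsilon^{-2}$.

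## Coarse-to-Adjacent Scale Tuning

A *row of depth $n$* consists of $n$ completions of one fresh query. For $n\ge2$, let $G_n$ be the largest minus the second largest of the first $n$ weighted rewards in a row. CAST locates the scale using a few deep rows and then compares neighboring scales using many shallow rows.

**Algorithm 1 (CAST).** The input is one prompt and a budget $T\ge2N$.

1. Draw $m=\lfloor T/(2N)\rfloor$ *deep rows* of depth $N$.
2. Let $q=T/6$ and $m_n=\lfloor qn^{-3/2}\rfloor$. Draw further rows so that, for each $n\in[N]$, exactly $m_n$ of them have depth at least $n$.
3. For each context $(w,\lambda)$:
   - Let $\hat V_w(n)$ be the average of $M_n$ over the deep rows, and let $\hat n$ maximize $\hat V_w(n)-\lambda n$.
   - Let $\hat d_w(n)$ be the average of $G_n/n$ over the $m_n$ rows from step 2, or $0$ if $m_n=0$.
   - Give the scales $\hat n-1,\ \hat n,\ \hat n+1$ the scores $\lambda-\hat d_w(\hat n),\ 0,\ \hat d_w(\hat n+1)-\lambda$. Return the highest-scoring one that lies in $[N]$.

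Step 2 costs $\sum_nm_n<3q=T/2$ completions, so the budget is respected. All completions can be requested in one batch, before the contexts are known.

**Theorem 1 (Regret of CAST).**

*(a) In each context, the expected regret is at most $C\big((N/T)^{2/3}+T^{-1/2}\big)$.*

*(b) Let $\delta\in(0,1)$, $\ell=\lceil3\log(4NKT/\delta)\rceil$, and $\rho=\max\{1,K/\ell\}$. With probability at least $1-\delta$, the regret in every context is at most*
$$
C\min\left\{\Big(\frac{N\ell\rho^{1/4}}{T}\Big)^{2/3}+\frac{N\ell\sqrt\rho}{T},\ \ \ell^2\sqrt{\frac NT}\right\}+\frac{C\ell^2}{\sqrt T}.
$$
*On the same event, $|\hat V_w(n)-V_w(n)|\le C\ell^2\sqrt{N/T}$ for all $w$ and $n$.*

Proposition 1 and Theorem 1 are proved in Appendix A.

## Optimal Training Budgets

We now show that these rates cannot be improved. The proofs are in Appendices B and C.

**Theorem 2 (Average Return).** *For one prompt and any $K\ge1$,*
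$$
T_{\rm avg}(\varepsilon)=\Theta\big(N\varepsilon^{-3/2}+\varepsilon^{-2}\big).
$$

For the every-context criterion, define
$$
\Psi=N\min\{K^{1/4}\varepsilon^{-3/2},\ \varepsilon^{-2}\}+\varepsilon^{-2},\qquad L=\log(NK/\varepsilon).
$$

**Theorem 3 (Every Context).** *For one prompt, $T_{\rm all}(\varepsilon)=\tilde\Theta(\Psi)$. Moreover, there is an absolute constant $C_1$ such that, if $N\ge16$ and $C_1L\le K\le1/\varepsilon$, then*
$$
c_0\,\frac{NK^{1/4}L^{3/4}}{\varepsilon^{3/2}}\ \le\ T_{\rm all}(\varepsilon)\ \le\ C\,\frac{NK^{1/4}L^{3/4}}{\varepsilon^{3/2}}+C\,\frac{L^4}{\varepsilon^2}.
$$

If in addition $N\sqrt\varepsilon\ge L^3$, the two sides agree up to a constant.

**Remark.** The lower bounds in Theorems 2 and 3 use instances with a single query. They therefore also hold for a fixed benchmark. The factor $K^{1/4}$ is forced by an exponentially large finite context set.

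**Several prompts.** Call an instance *$\Gamma$-separated* if, in each context, one prompt's value $\max_nQ(c,p,n)$ exceeds that of every other prompt by at least $\Gamma$.

**Theorem 4 (Joint Optimization).** *Let $|\mathcal P|\ge2$. Over all instances, $T_{\rm all}(\varepsilon)=\tilde\Theta(|\mathcal P|N/\varepsilon^2)$. There is an absolute constant $C_2$ such that, if $\varepsilon\le\Gamma\le1/16$ and $K\ge C_2\log|\mathcal P|$, then over $\Gamma$-separated instances*
$$
T_{\rm all}(\varepsilon)=\tilde\Theta\Big(|\mathcal P|\Big(\frac N{\Gamma^2}+\Psi\Big)\Big).
$$

The unrestricted worst case thus leaves only logarithmic room for improvement over an inverse-square budget. The polynomial savings appear once the prompts can be told apart.

**Comparison with PSST.** In each round, PSST samples a prompt only at its largest surviving scale. A user who is indifferent to cost can keep that scale alive, which leaves few distinct queries for the other users.

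**Proposition 2 (Suboptimality of PSST).** *Let $N$ be a power of two, and let $T$ be sufficiently large in terms of $N$. There is an instance with one prompt, one objective, and two equally likely contexts on which the expected average regret of PSST is at least $c_0\sqrt{N/T}$.*

For $T\ge N^4$, Theorem 1 bounds the expected regret of CAST by $C/\sqrt T$. At high accuracy, PSST therefore needs order $N$ times as many completions in the worst case.

**Majority Voting.** Here the reward is the probability that the most frequent answer is correct, with ties broken uniformly.

**Proposition 3 (No Saving under Majority Voting).** *For $N\ge3$, both minimax budgets are at least $c_0N/\varepsilon^2$, even with one prompt, one query, and price zero.*

## Conclusions and Future Work

Under Best-of-N with known costs, choosing the scale is statistically easier than comparing prompts. The saving shrinks as the fourth root of the number of objectives when every context must be served, and it is absent under Majority Voting. Our results are theoretical, and we have not optimized the constants. It remains to determine the logarithmic factors outside the range in Theorem 3, and to find how much of the saving survives when the selection score only approximates the utility.

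## References

- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Foucart, S.; and Rauhut, H. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- Giles, M. B. 2015. Multilevel Monte Carlo methods. *Acta Numerica* 24.
- Huang, Z.; Mansour, Y.; and Roughgarden, T. 2018. Making the most of your samples. *SIAM Journal on Computing* 47.
- Karnin, Z.; Koren, T.; and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.
- Kim, J.; and Pollard, D. 1990. Cube root asymptotics. *Annals of Statistics* 18.
- Mahmud, S.; Nakamura, M.; Wray, K. H.; and Zilberstein, S. 2025. Inference-aware prompt optimization for aligning black-box large language models. arXiv:2508.10030.
- Mammen, E.; and Tsybakov, A. B. 1999. Smooth discrimination analysis. *Annals of Statistics* 27.
- Sarkar, S.; and Baichoo, S. 2026. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190.
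- Schapire, R. E.; Freund, Y.; Bartlett, P.; and Lee, W. S. 1998. Boosting the margin. *Annals of Statistics* 26.
- Schweisthal, J.; Wang, Y.; Deviyani, A.; Feuerriegel, S.; and Frauen, D. 2026. Efficient Best-of-N policy evaluation for inference-time alignment. arXiv:2610.09250.
- Shi, C.; Yang, K.; Chen, Z.; Li, J.; Yang, J.; and Shen, C. 2024. Efficient prompt optimization through the lens of best arm identification. *NeurIPS*.
- Stigler, G. J. 1961. The economics of information. *Journal of Political Economy* 69.
- Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Zhang, J.; Wen, X.; and Chen, Y. 2026. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876.

## Appendix A: Upper Bounds

For a function $f$ of a row, write $\mu f$ for its expectation and $\mu_mf$ for its average over $m$ independent rows. Set $M_0=0$. We use the standard inequalities of Hoeffding, Bernstein, and Efron–Stein, and symmetrization (Boucheron et al. 2013).

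### Proof of Proposition 1

Let $F=F_x(t)$ be the distribution function of $\langle w,o\rangle$ given the query $x$. Then $V_w(n)=1-\mathbb E\int_0^1F^n\,dt$.

Put $h=b-a$, $j=\lfloor h/2\rfloor$, and $\alpha=j/h\in[1/3,1/2]$. For $z\in[0,1]$, the binomial series of $(1-(1-z))^\alpha$ gives
$$
1-\alpha+\alpha z-z^\alpha\ge\tfrac12\alpha(1-\alpha)(1-z)^2\ge\tfrac19(1-z)^2 .
$$
Apply this with $z=F^h$. Since $a+j=(1-\alpha)a+\alpha b$, the price terms cancel, and
$$
\max\{\Delta(a),\Delta(b)\}\ge Q(c,a+j)-(1-\alpha)Q(c,a)-\alpha Q(c,b)\ge\frac19\,\mathbb E\int_0^1F^a(1-F^h)^2\,dt .
$$

Next, $\min\{M_b-M_a,\gamma\}$ is the length of the set of $t\in[M_a,M_a+\gamma)$ that are exceeded by one of the last $h$ rewards. Condition on $x$ and the first $a$ rewards, and then apply Cauchy–Schwarz:
$$
\begin{aligned}
\mathbb E\min\{M_b-M_a,\gamma\}
&=\mathbb E\int_0^1\mathbf 1\{M_a\le t<M_a+\gamma\}(1-F^h)\,dt\\
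&\le\sqrt\gamma\,\Big(\mathbb E\int_0^1\mathbf 1\{M_a\le t\}(1-F^h)^2\,dt\Big)^{1/2}.
\end{aligned}
$$
Since $\Pr(M_a\le t\mid x)=F^a$, combining the two displays proves the claim. ∎

### Two Deviation Bounds

**Lemma 1.** *Let $0=f_0\le f_1\le\dots\le f_h$ be bounded functions, and let $Z=\max_i|(\mu_m-\mu)f_i|$. Then $\mathbb EZ^2\le C\mu f_h^2/m$.*

*Proof.* Condition on the rows, and let $v_i\in\mathbb R^m$ list the values of $f_i$. For $i<i'$, monotonicity gives $\|v_{i'}-v_i\|^2\le\|v_{i'}\|^2-\|v_i\|^2$.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Let $g$ be a standard Gaussian vector, and compare $\langle g,v_i\rangle$ with Brownian motion at the times $\|v_i\|^2$. This gives $\mathbb E\max_i\langle g,v_i\rangle\le\|v_h\|$. Since $v_0=0$, taking absolute values at most doubles the bound. Symmetrization now yields $\mathbb EZ\le C\sqrt{\mu f_h^2/m}$.

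Replacing a row $z$ by $z'$ changes $Z$ by at most $(f_h(z)+f_h(z'))/m$. Efron–Stein therefore gives $\operatorname{Var}Z\le2\mu f_h^2/m$. ∎

**Lemma 2.** *Let $n\le N$, and let $\phi:[0,1]^n\to[0,1]$ be $2$-Lipschitz in the maximum norm. Put $f_w=\phi(\langle w,o_1\rangle,\ldots,\langle w,o_n\rangle)$. Let $\ell\ge3\log(4NKm)$ be an integer, and let $\rho=\max\{1,K/\ell\}$. With probability at least $1-2e^{-\ell}$, the following hold for all $w$.*

*(i) $|(\mu_m-\mu)f_w|\le C\ell^2/\sqrt m$.*

*(ii) For any $A\ge0$ such that $\mu\min\{f_w,\gamma\}\le A\sqrt\gamma$ for all $\gamma\in(0,1]$,*
$$
|(\mu_m-\mu)f_w|\le C\sqrt{A\ell\rho^{1/4}/m}+C\ell\sqrt\rho/m .
$$

*Proof.* **Grids.** For $j\ge0$, let $\gamma_j=2^{-j}$ and $t_j=\ell4^j$. Let $W_j$ be the set of probability vectors whose coordinates are multiples of $1/t_j$, so that $|W_j|\le\binom{K+t_j}{t_j}$.

For $v\in W_j$, put $g_{j,v}=(f_v-2\gamma_j)_+$. Note that $g_{0,v}=0$. For $j\ge1$, $v\in W_j$, and $v'\in W_{j-1}$, let $h_{j,v,v'}$ be $g_{j,v}-g_{j-1,v'}$ clipped to $[-8\gamma_j,8\gamma_j]$. Set
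$$
H_j=2\log\binom{K+t_j}{t_j}+j+\ell .
$$
By Bernstein's inequality and a union bound, with probability at least $1-2e^{-\ell}$, every such function $h$ at every level $j$ satisfies
$$
|(\mu_m-\mu)h|\le C\sqrt{H_j\,\mu h^2/m}+C\gamma_jH_j/m. \tag{1}
$$
We work on this event.

**Random approximation.** Fix $w$ and an integer $J$ with $1\le J\le1+\log_2m$. Independently of the data, let $v_j\in W_j$ be the average of $t_j$ coordinate vectors drawn from $w$. Write $g_j=g_{j,v_j}$ and $h_j=h_{j,v_j,v_{j-1}}$, and write $\mathbb E_v$ for expectation over these draws.

Fix any row. By Hoeffding's inequality, $|\langle v_j-w,o_i\rangle|\le\gamma_j$ holds for all $i\le n$ and $0\le j\le J$, except with probability at most $2N(J+1)e^{-2\ell}\le1/m$. When it holds,
$$
0\le f_w-g_j\le\min\{f_w,4\gamma_j\}.
$$
In that case no clipping occurs, $|h_j|\le\min\{f_w,8\gamma_j\}$, and $\sum_{j=1}^Jh_j=g_J$. In all cases $\sum_j|h_j|\le8$. Hence, for every row,
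$$
\Big|f_w-\mathbb E_v\sum_{j=1}^Jh_j\Big|\le4\gamma_J+\frac9m,\qquad
\mathbb E_vh_j^2\le64\gamma_j\min\{f_w,\gamma_j\}+\frac{64\gamma_j^2}m .
$$
Averaging (1) over the draws and using Jensen's inequality gives
$$
|(\mu_m-\mu)f_w|\le C\sum_{j=1}^J\left(\sqrt{\frac{H_j\gamma_j\,\mu\min\{f_w,\gamma_j\}}m}+\frac{\gamma_jH_j}m\right)+C\gamma_J+\frac Cm. \tag{2}
$$

**Part (i).** Take the least $J\ge1$ with $4^J\ge m$. Since $\binom{K+t}{t}\le(K+1)^t$, we have $H_j\le C\ell^24^j$. Using $\min\{f_w,\gamma_j\}\le\gamma_j$, the right side of (2) is at most
$$
CJ\ell/\sqrt m+C\ell^22^J/m+C/\sqrt m\le C\ell^2/\sqrt m .
$$

**Part (ii).** Take the least $J\ge1$ with $2^J\ge m$. Put $x_j=4^j/\rho$. We have $K\le\rho\ell$ and $t_j=\rho\ell x_j$, so the entropy bound for binomial coefficients gives
$$
\log\binom{K+t_j}{t_j}\le\rho\ell\big[x_j\log(1+1/x_j)+\log(1+x_j)\big]\le C\rho\ell\min\{x_j^{7/8},x_j^{1/4}\}.
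$$
The last expression also dominates $j+\ell$, because $\rho\ell\min\{x_j^{7/8},x_j^{1/4}\}\ge\ell4^{j/4}$. It therefore bounds $H_j$, after adjusting $C$. Since $\gamma_j=(\rho x_j)^{-1/2}$, the $j$th summand of (2) is at most
$$
C\sqrt{\frac{A\ell\rho^{1/4}}m}\,\min\{x_j^{1/16},x_j^{-1/4}\}+C\,\frac{\ell\sqrt\rho}m\,\min\{x_j^{3/8},x_j^{-1/4}\}.
$$
The sequence $x_j$ is geometric with ratio $4$, so both minima have bounded sums. ∎

### Proof of Theorem 1

**Reduction.** Fix a context and an optimal scale $n^\star$. Let $d_w(n)=V_w(n)-V_w(n-1)$ for $n\ge2$. Removing one of $n$ rewards lowers their maximum only if it is the unique largest, and then it lowers the maximum by $G_n$. Summing over the $n$ removals and using exchangeability gives $\mathbb EG_n/n=d_w(n)$. In particular, $d_w(n)\le1/n$.

Define
$$
\eta=\max_{2\le n\le N}|\hat d_w(n)-d_w(n)|,\qquad Y=\Delta(\hat n)\,\mathbf 1\{|\hat n-n^\star|\ge2\}.
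$$
The final scores estimate $Q(c,n)-Q(c,\hat n)$ to within $\eta$. The candidates include $\hat n$, and they include $n^\star$ whenever $|\hat n-n^\star|\le1$. Hence the regret is at most $Y+2\eta$. The definition of $\hat n$ also gives
$$
Y\le|(\mu_m-\mu)(M_{\hat n}-M_{n^\star})|. \tag{3}
$$
We will use three facts about the sample sizes:

- $m\ge T/(4N)$.
- If $m_n\ge1$, then $m_nn^2\ge q\sqrt n/2$.
- If $m_n=0$, then $|\hat d_w(n)-d_w(n)|\le1/n<q^{-1/2}$.

**Part (a).** Since $G_n/n\in[0,1/n]$, Hoeffding's inequality gives, for $y\ge1$,
$$
\Pr(\eta>y/\sqrt q)\le\sum_{n\ge2}2e^{-\sqrt n\,y^2}\le Ce^{-y^2}.
$$
Thus $\mathbb E\eta\le C/\sqrt T$.

For $r>0$, let $Z_r$ be the maximum of $|(\mu_m-\mu)(M_n-M_{n^\star})|$ over scales with $|n-n^\star|\ge2$ and $\Delta(n)\le r$. Set $Z_r=0$ if there are none. On each side of $n^\star$, the functions $|M_n-M_{n^\star}|$ form an increasing chain. By Proposition 1 with $\gamma=1$, its largest member $f$ satisfies $\mu f^2\le\mu f\le3\sqrt r$. Lemma 1 gives $\mathbb EZ_r^2\le C\sqrt r/m$. By (3),
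$$
\Pr(r/2<Y\le r)\le\Pr(Z_r>r/2)\le\frac{C}{mr^{3/2}} .
$$
Summing over $r=2^im^{-2/3}$ for $i\ge1$ gives
$$
\mathbb EY\le m^{-2/3}+\frac Cm\sum_{i\ge1}\big(2^im^{-2/3}\big)^{-1/2}\le Cm^{-2/3}.
$$

**Part (b).** Apply Lemma 2 to each $M_b-M_a$ with $0\le a<b\le N$ on the deep rows. Apply it also to each $G_n$ on its $m_n$ rows, whenever $m_n\ge1$. All these functions are $2$-Lipschitz. The total failure probability is at most $2(N^2+N)e^{-\ell}\le\delta$.

Lemma 2(i) with $a=0$ gives the bound on $\hat V_w$. Together with (3) and the facts about sample sizes, Lemma 2(i) also gives $Y\le C\ell^2/\sqrt m$ and $\eta\le C\ell^2/\sqrt T$ in every context.

If $Y>0$, Proposition 1 shows that $|M_{\hat n}-M_{n^\star}|$ satisfies the hypothesis of Lemma 2(ii) with $A=3\sqrt Y$. By (3),
$$
Y\le C\,Y^{1/4}\sqrt{\ell\rho^{1/4}/m}+C\ell\sqrt\rho/m .
$$
Therefore $Y\le C(\ell\rho^{1/4}/m)^{2/3}+C\ell\sqrt\rho/m$. ∎

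## Appendix B: Lower Bounds for One Prompt

Call a budget $T$ *$\varepsilon$-hard* if there are a finite context set and a prior on finitely many single-query instances with the following property. Every learner with budget $T$ has regret greater than $\varepsilon$ in some context, with probability at least $1/3$. With a single query, the data are simply $T$ i.i.d. reward vectors. Hardness is preserved when unused objectives are added.

We use Pinsker's and Fano's inequalities and the bound $\mathrm{KL}\le\chi^2$ (Tsybakov 2009). Pinsker's inequality gives the following *two-point rule*. Suppose two instances have no common $\varepsilon$-optimal scale in some context, and their one-completion divergence satisfies $T\cdot\mathrm{KL}\le2/9$. Then $T$ is $\varepsilon$-hard.

**Lemma 3.** *Every $T\le c_0(N\varepsilon^{-3/2}+\varepsilon^{-2})$ is $\varepsilon$-hard, with one objective and one context.*

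*Proof.* It suffices to treat each term separately. For Bernoulli$(\theta)$ rewards, $V(n+1)-V(n)=\theta(1-\theta)^n$.

For the first term, let $u=\sqrt{8\varepsilon}\le1/8$, $\lambda=u/N$, and $\theta_\pm=(1\pm4u)\lambda$. Under $\theta_-$, every increment is at most $(1-4u)\lambda$. Under $\theta_+$, every increment with $n<N$ is at least
$$
(1+4u)\big(1-(1+4u)u\big)\lambda\ge(1+u)\lambda. \tag{4}
$$
The utility thus falls by at least $u^2/N$ per step in one instance and rises by at least that much in the other. Every scale loses at least $\frac{N-1}2\cdot\frac{u^2}N\ge2\varepsilon$ in one of them. The divergence is at most $(\theta_+-\theta_-)^2/(\theta_-(1-\theta_-))\le256u^3/N$, and the two-point rule applies.

For the second term, let $\lambda=3/16$ and $\theta_\pm=1/4\pm8\varepsilon$. Then $\theta_\pm(1-\theta_\pm)-\lambda=\pm4\varepsilon-64\varepsilon^2$. Under $\theta_+$, scale $1$ loses at least $2\varepsilon$. Under $\theta_-$, every larger scale loses at least $4\varepsilon$. The divergence is $O(\varepsilon^2)$. ∎

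**Proof of Theorem 2.** The upper bound is Theorem 1(a). For the lower bound, apply Lemma 3 with $3\varepsilon$ in place of $\varepsilon$. The expected regret then exceeds $\varepsilon$. ∎

**Lemma 4 (Gilbert–Varshamov Packing).** *For integers $k\ge1$ and $B\ge2^{12}$, there are at least $B^{k/12}$ subsets of $[kB]$ of size $k$ whose pairwise intersections have size at most $k/6$.*

*Proof.* View each word in $[B]^k$ as a $k$-subset of $[k]\times[B]$. At most $2^kB^{5k/6}$ words agree with a given word in more than $k/6$ positions. Greedy selection therefore finds at least $B^{k/6}/2^k\ge B^{k/12}$ words. ∎

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $N\ge16$, let $k$ be an integer with $1\le k\le c_1\varepsilon^{-2}$, and let $K\ge C_1k\log(Nk/\varepsilon)$. Then every*
$$
T\le c_0Nk^{1/4}\varepsilon^{-3/2}\log\frac N{\varepsilon\sqrt k}
$$
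*is $\varepsilon$-hard.*

*Proof.* Set
$$
s=\frac1{16\sqrt k},\quad u=\sqrt{8\varepsilon/s},\quad B=\Big\lfloor\tfrac12\sqrt{N/u}\Big\rfloor,\quad J=kB,\quad d=\Big\lfloor\frac{K-1}2\Big\rfloor .
$$
Choosing $c_1$ small makes $u$ as small as we wish. In particular, we may assume $u\le1/16$ and $B\ge2^{12}$. Since $8J\le Nk/\varepsilon$, choosing $C_1$ large gives $d\ge32k\log(8J)$.

**Sign vectors.** Let $\mathcal S$ be the family from Lemma 4. Draw independent uniform vectors $h_1,\ldots,h_J\in\{\pm1\}^d$, and put $y_S=\sum_{j\in S}h_j$. Call $S\in\mathcal S$ *good* if
$$
\|y_S\|_1\le4d\sqrt k\quad\text{and}\quad\Big|\frac{\langle y_S,h_j\rangle}d-\mathbf 1\{j\in S\}\Big|\le\frac14\ \text{ for all }j\in[J].
$$
The first condition fails with probability at most $1/4$, by Markov's inequality. Given $h_j$, the quantity $\langle y_S,h_j\rangle-d\,\mathbf 1\{j\in S\}$ is a sum of at most $kd$ independent signs. The second condition therefore fails with probability at most $2Je^{-d/(32k)}\le1/4$.

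Fix vectors for which at least half of the sets are good, and keep only the good sets. For $c_1$ small enough, $\log|\mathcal S|\ge c_0k\log(N/u)$ and $|\mathcal S|\ge16$. Define
$$
a_{S,j}=\langle y_S,h_j\rangle/d-1/4 .
$$
This lies in $[1/2,1]$ for $j\in S$, and in $[-1/2,0]$ otherwise.

**Outcomes and contexts.** We use $2d+1$ objectives. The *ordinary* outcome is $(\frac12,\ldots,\frac12,1)$. The *rare* outcome $j\in[J]$ is $\big(\frac{\mathbf 1+h_j}2,\frac{\mathbf 1-h_j}2,0\big)$.

For $S\in\mathcal S$, define the weight vector $w_S$ as follows, with $\alpha=1/(8d\sqrt k)$.

- Put weights $\alpha(y_S)_+$ on the first $d$ coordinates and $\alpha(-y_S)_+$ on the next $d$. These total at most $1/2$.
- Put weight $s/4$ on the last coordinate.
- Split the remaining weight equally between coordinates $1$ and $d+1$. This adds the same constant to the reward of every outcome.

Let $b_S$ be the reward of the ordinary outcome under $w_S$. Since $\alpha d/2=s$, rare outcome $j$ has reward $b_S+sa_{S,j}$. Context $S$ uses the weights $w_S$ and the price
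$$
\lambda_S=\frac{su}{Nk}\sum_{j\in S}a_{S,j}\ge\frac{su}{2N}.
$$

**Instances.** Choose $S_0$ uniformly from $\mathcal S$. Rare outcome $j$ has probability $(1+4u)u/(Nk)$ if $j\in S_0$, and $(1-8u)u/(Nk)$ otherwise. The ordinary outcome takes the remaining probability. The total probability of the rare outcomes is at most $2Bu/N\le\sqrt{u/N}$.

Write $r_i=\langle w_S,o_i\rangle$, so that $V_{w_S}(n+1)-V_{w_S}(n)=\mathbb E(r_{n+1}-M_n)_+$.

*Context $S=S_0$.* Here $\mathbb E(r_1-b_S)_+=(1+4u)\lambda_S$. For $n\le N$, we have $M_n\le b_S$ with probability at least $1-(1+4u)u$. As in (4), every increment is at least $(1+u)\lambda_S$. Any scale $n\le N/2$ therefore loses at least $(N/2)u\lambda_S\ge su^2/4=2\varepsilon$.

*Context $S\ne S_0$.* The intersection $S\cap S_0$ contributes at most $k/6$ to the sum $\sum_{j\in S}a_{S,j}\ge k/2$. Hence
$$
\mathbb E(r_1-b_S)_+\le(1-8u+12u/3)\lambda_S=(1-4u)\lambda_S .
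$$
The event $M_n<b_S$ requires all $n$ outcomes to be rare. For $n\ge4$, this gives
$$
\mathbb E(b_S-M_n)_+\le\frac s2\Big(\frac uN\Big)^2\le u\lambda_S .
$$
Adding the two bounds shows that every increment with $n\ge4$ is at most $(1-3u)\lambda_S$. Compared with scale $4$, any scale $n>N/2$ loses at least $(N/4)\cdot3u\lambda_S\ge3\varepsilon$.

A policy that is $\varepsilon$-optimal in every context thus identifies $S_0$: it is the only context assigned a scale above $N/2$.

**Information.** Let $\nu$ be the law in which every rare outcome has probability $(1-8u)u/(Nk)$. The $\chi^2$-divergence of each instance from $\nu$ is at most
$$
\frac{144u^3}{(1-8u)N}+2\Big(\frac{12u^2}N\Big)^2\le\frac{300u^3}N .
$$
By Fano's inequality, the probability of identifying $S_0$ is at most
$$
\frac{300Tu^3/N+\log2}{\log|\mathcal S|}.
$$
This is at most $1/2$ when $T\le c_0Nku^{-3}\log(N/u)$. Substituting $u^2=128\varepsilon\sqrt k$ completes the proof. ∎

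### Proof of Theorem 3

**Upper bounds.** Apply Theorem 1(b) with $\delta=1/10$. For the budgets below, $\ell=O(L)$.

A budget of $C\ell^4N/\varepsilon^2$ always suffices. If $K\le\varepsilon^{-2}$, then a budget of
$$
C\big(N\ell\rho^{1/4}\varepsilon^{-3/2}+\ell^4\varepsilon^{-2}\big)
$$
also suffices. Indeed, at this budget the term $N\ell\sqrt\rho/T$ is at most $\rho^{1/4}\varepsilon^{3/2}/C\le\varepsilon/C$. Since $\ell\rho^{1/4}=\max\{\ell,K^{1/4}\ell^{3/4}\}$, both upper bounds follow.

**Lower bounds.** If $N<16$ or $K<C_1L$, Lemma 3 shows that every $T\le c_0\Psi/L^{1/4}$ is $\varepsilon$-hard. Otherwise, the same conclusion follows from Lemma 3 together with Lemma 5, applied with
$$
k=\big\lfloor\min\{K/(C_1L),\ c_1\varepsilon^{-2}\}\big\rfloor .
$$
If also $K\le1/\varepsilon$, then $k\ge c_0K/L$ and $\log(N/(\varepsilon\sqrt k))\ge L/4$. Lemma 5 then gives the sharper bound. ∎

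## Appendix C: Several Prompts, PSST, and Majority Voting

### Proof of Theorem 4

**Upper bounds.** Run CAST on each prompt with budget $\lfloor T/|\mathcal P|\rfloor$, and apply Theorem 1(b) with $\delta=1/(10|\mathcal P|)$. In each context, choose the prompt that maximizes $\max_n\{\hat V_{p,w}(n)-\lambda\kappa_pn\}$, and use its CAST scale.

Let $\xi$ be the uniform error of the estimates $\hat V_{p,w}$. The chosen prompt's value is within $2\xi$ of the best.

- With $\tilde O(N/\varepsilon^2)$ completions per prompt, $\xi\le\varepsilon/4$ and the scale loses at most $\varepsilon/2$.
- With $\tilde O(N/\Gamma^2+\Psi)$ completions per prompt, $\xi<\Gamma/2$ and the scale loses at most $\varepsilon$. On a $\Gamma$-separated instance, the chosen prompt is then the best one.

**Cost of comparing prompts.** Take one query, price zero, and Bernoulli rewards. In instance $p$, prompt $p$ has mean $(1+16\Gamma)/(2N)$ and all other prompts have mean $1/(2N)$. The derivative of $1-(1-\theta)^N$ is at least $N/e$ on $[0,1/N]$. Prompt $p$ therefore leads by more than $2\Gamma$, and the learner must select it.

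Let $\Pr_0$ refer to the instance in which all means are $1/(2N)$, and let $T_p$ count the completions of prompt $p$. Each such completion contributes divergence at most $256\Gamma^2/N$. The chain rule and Pinsker's inequality give
$$
\Pr\nolimits_p(\text{select }p)\le\Pr\nolimits_0(\text{select }p)+\sqrt{128\Gamma^2\,\mathbb E_0T_p/N}.
$$
Averaging over $p$ yields $9/10\le1/2+\sqrt{128\Gamma^2T/(N|\mathcal P|)}$. Hence $T\ge c_0|\mathcal P|N/\Gamma^2$. Taking $\Gamma=\varepsilon$ proves the unrestricted lower bound.

**Cost of tuning every prompt.** Suppose $\lfloor10T/|\mathcal P|\rfloor$ is $4\varepsilon$-hard for one prompt with $\lfloor K/2\rfloor$ objectives. Give every prompt unit cost and an independent instance from the hard prior.

On the remaining objectives, give prompt $p$ the constant reward vector $\mathbf 1_{S_p}$. The distinct sets $S_p$ come from Lemma 4 with $B=2^{12}$ and $k=\lceil\log_2|\mathcal P|\rceil$. They fit when $C_2$ is large enough.

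For each hard context $(w,\lambda)$ and each prompt $p$, create a context with weights $\big(w/4,\ \frac3{4k}\mathbf 1_{S_p}\big)$ and price $\lambda/4$. Before scaling, every prompt's optimal utility lies in $[-\lambda,1-\lambda]$. In the new context, prompt $p$ therefore leads by at least $\frac34\cdot\frac56-\frac14=\frac38$. The instance is $\Gamma$-separated. Moreover, an $\varepsilon$-optimal policy contains a $4\varepsilon$-optimal solution to every prompt's hard problem.

Suppose a learner with budget $T$ succeeds with probability $9/10$. Under the product prior, some prompt $p$ has $\mathbb ET_p\le T/|\mathcal P|$. We obtain a learner for that prompt alone by simulating the other prompts and aborting before $T_p$ exceeds $10T/|\mathcal P|$. By Markov's inequality, this learner succeeds with probability at least $8/10$, which contradicts hardness.

The proof of Theorem 3 shows that budgets up to $c_0\Psi/L^{1/4}$ are $4\varepsilon$-hard with $\lfloor K/2\rfloor$ objectives. Hence $T\ge c_0|\mathcal P|\Psi/L^{1/4}$. ∎

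### Proof of Proposition 2

With one prompt, PSST runs $\log_2N$ rounds of equal budget. Each round draws rows at the largest scale that is active in any context. It estimates the smaller scales from disjoint blocks of these rows, and then removes the worse half of the scales in each context.

Let $\eta=\frac1{20}\sqrt{N/T}$ and $\pi_\pm=\frac12\pm\eta$. With probability $\pi_\pm$, a fresh query has rewards that are fair coin flips. Otherwise, all its rewards are zero. Then $V(n)=\pi_\pm(1-2^{-n})$. The two contexts have prices $0$ and $1/8$.

At price $0$, scale $N$ leads every other scale by at least $2^{-N-2}$. Each round draws at least $\lfloor\lfloor T/\log_2N\rfloor/N\rfloor$ independent rows. By Hoeffding's inequality, scale $N$ survives every round with probability $1-o(1)$ as $T\to\infty$, in both instances. With that probability, PSST agrees with the variant that always samples at depth $N$.

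This variant sees at most $T/N$ queries. Even if their types are revealed, the divergence between the two instances is at most $17\eta^2T/N<2/9$.

At price $1/8$, the utility changes by $\pm\eta/4$ from scale $1$ to scale $2$, and it decreases afterwards. Every scale therefore loses at least $\eta/4$ in one of the instances. By Pinsker's inequality, on one of the two instances PSST suffers this loss with probability at least $1/3-o(1)$. The context has weight $1/2$, which proves the claim. ∎

### Proof of Proposition 3

Take two possible answers, with the correct one sampled with probability $\frac12\pm\eta$. By symmetry, the accuracy at scale $n$ is $\frac12\pm a_n$, where $a_1=\eta$. Let $2h+1$ be the largest odd integer in $[N]$, so that $h\ge\max\{1,N/4\}$. For every scale, the regrets in the two instances sum to at least $a_{2h+1}-a_1$.

The derivative of $\Pr(\mathrm{Bin}(2h+1,\frac12+t)>h)$ in $t$ is $\beta_h(1-4t^2)^h$, where
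$$
\beta_h=(2h+1)\binom{2h}h4^{-h}\ge\frac{2h+1}{2\sqrt h}\ge\max\{3/2,\sqrt h\}.
$$
Set $\eta=36\varepsilon/\sqrt h$. For small $\varepsilon$, we have $(1-4\eta^2)^h\ge8/9$. Hence
$$
a_{2h+1}-a_1\ge\eta\big(\tfrac89\beta_h-1\big)\ge\tfrac29\eta\sqrt h=8\varepsilon .
$$
No scale is $3\varepsilon$-optimal in both instances. The divergence per completion is $O(\eta^2)=O(\varepsilon^2/N)$. By the two-point rule, every $T\le c_0N/\varepsilon^2$ is $3\varepsilon$-hard with one context, which gives both lower bounds. ∎
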